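# Tight Sketch Sizes for Higher-Order Differentiation of Sketched Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Pearlmutter, Potluru and Woodruff (2020) analyzed two ways to propagate a first derivative through sketched least squares regression: "sketch and differentiate" and "differentiate and sketch". We determine what each costs at order $k$, and how far either can be improved. The task is to estimate the $k$-th Taylor coefficient of the solution along a line of $n\times d$ problems to a small additive error $\epsilon$. The input is normalized so that this coefficient is $O(1)$, and $n$ is large.

"Sketch and differentiate" needs $O(k^2d/\epsilon^2)$ rows, and no oblivious linear sketch is smaller by more than a constant factor. "Differentiate and sketch" keeps every term except $A^{\mathrm T}A$ exact, yet it needs $\Theta(k^4d/\epsilon^2)$ rows, even with the best oblivious sketch and post-processing. If the sketch is followed by $p-1$ passes of exact Gram matrix-vector products, the optimal number of rows is

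$$\Theta\big(d\,(1+k/p)^2\,\epsilon^{-2/p}\big).$$

This last lower bound has an absolute constant. It holds for all adaptive algorithms that make $o(d)$ such products, as $d\to\infty$ with $k,p,\epsilon$ fixed. Its proof rests on a binomial law that limits what a sketch and several adaptive passes reveal about a Wishart matrix.

## 1 Introduction

A program that calls a linear least squares (LLS) solver can be differentiated only if the solver can. When the solver is sketched for speed, the sketch must be large enough for the derivatives as well as for the solution. Liao et al. (2020) began the study of this question and bounded the error of first derivatives. One of their motivations was that automatic differentiation (AD) systems increasingly let derivatives be nested. High-order directional derivatives have since been used to evaluate differential operators (Shi et al., 2024) and to sketch learning algorithms (Gunn, 2026).

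We ask how the sketch size must grow with the order of the derivative. At first order, the two forward-mode methods of Liao et al. need the same number of rows up to a constant. We show that they separate at higher orders, that one of them is optimal, and how much further passes over the data can save.

### 1.1 Regression Along a Line

Let $A\in\mathbb R^{n\times d}$ have full column rank, let $b\in\mathbb R^n$, and fix a direction $(\dot A,\dot b)$. The input is $X=[A,\dot A,b,\dot b]$. Put

$$A(t)=A+t\dot A,\qquad b(t)=b+t\dot b,\qquad y(t)=A(t)^\dagger b(t)=\sum_{j\ge0}y_jt^j .$$

The $k$-th directional derivative of the solution is $k!\,y_k$. Write $M(t)=A(t)^{\mathrm T}A(t)$, $M=M(0)$ and $G=A^{\mathrm T}\dot A+\dot A^{\mathrm T}A$. The normal equations give

$$My_j=g_j-Gy_{j-1}-\dot A^{\mathrm T}\dot A\,y_{j-2},\tag{1}$$

where $g_j$ is the coefficient of $t^j$ in $A(t)^{\mathrm T}b(t)$ and $y_{-1}=y_{-2}=0$.

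### 1.2 Sketched Regression

A matrix $S\in\mathbb R^{m\times n}$ has *distortion* $\eta$ on a subspace with orthonormal basis $U$ if $\|U^{\mathrm T}S^{\mathrm T}SU-I\|\le\eta$. For $\eta\le1$, a scaled Gaussian matrix with $O((r+\log(1/\delta))/\eta^2)$ rows achieves this on any fixed $r$-dimensional subspace with probability $1-\delta$ (Vershynin, 2018). A sketch is *oblivious* if it is drawn independently of the input. We write $M_S(t)=A(t)^{\mathrm T}S^{\mathrm T}SA(t)$ and $M_S=M_S(0)$.

### 1.3 Higher-Order Algorithmic Differentiation

Forward AD reaches order $k$ by computing with power series truncated after $t^k$ (Griewank and Walther, 2008). We extend the two methods of Liao et al. accordingly. For $k\le1$ the definitions are theirs.

- **Sketch and differentiate** returns the $k$-th Taylor coefficient of $(SA(t))^\dagger Sb(t)$.
- **Differentiate and sketch** runs recurrence (1) with $M_S$ in place of $M$ and all other terms exact.

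### 1.4 Our Contributions

For normalized inputs, small $\epsilon$ and large $n$, we prove matching upper and lower bounds in three settings.

- **One sketch.** "Sketch and differentiate" needs $O(k^2d/\epsilon^2)$ rows. It is optimal among all oblivious linear sketches of $X$, including those not of the form $SX$.
- **Sketching only $A$.** "Differentiate and sketch" needs $\Theta(k^4d/\epsilon^2)$ rows. In the worst case, therefore, exact cross terms such as $A^{\mathrm T}\dot A$ are worth less than cross terms sketched with the same $S$.
- **Several passes.** With $p$ passes the optimal number of rows is $\Theta(d(1+k/p)^2\epsilon^{-2/p})$. The lower bound assumes that $d$ is large and that the number of exact products is a small fraction of $d$. Extra passes reduce the dependence on $\epsilon$ quickly, but removing the dependence on $k$ takes $\Omega(k)$ of them. The same trade-off holds for the reverse-mode sensitivity $\bar b$.

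## 2 Main Results

**Definition 1.** *An input is* normalized *if $\|\dot Ax\|\le\|Ax\|$ for all $x$ and $\|b\|,\|\dot b\|\le1$. An algorithm is* $(k,\epsilon)$-accurate *if on every normalized input it returns, with probability at least $2/3$, a vector $\hat y$ with $\|A(\hat y-y_k)\|\le\epsilon$.*

Any input can be normalized by rescaling $t$ and $b(t)$. This is the natural scale: Lemma 6 gives $\|Ay_k\|\le4$ at every order, while $\|Ay_k\|=1$ if $\dot A=-A$, $\dot b=0$ and $b$ is a unit vector in the range of $A$. In particular, our lower bounds also apply to relative error.

Throughout, $c,C,\epsilon_0$ are positive absolute constants, and $k\ge1$, $d\ge2$, $0<\epsilon\le\epsilon_0$. Algorithms know their own random choices and may use unlimited computation.

**Theorem 2.** *(a) "Sketch and differentiate" is $(k,\epsilon)$-accurate with a Gaussian sketch of $O(k^2d/\epsilon^2)$ rows.*

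*(b) Let $n\ge Ck^2d/\epsilon^2$. A $(k,\epsilon)$-accurate algorithm that sees only $N$ obliviously chosen linear functionals of $X$ has $N\ge ck^2d^2/\epsilon^2$.*

The bounds match because $SX$ has $m(2d+2)$ entries.

**Theorem 3.** *(a) "Differentiate and sketch" is $(k,\epsilon)$-accurate with a Gaussian sketch of $O(k^4d/\epsilon^2)$ rows.*

*(b) Let $n\ge Ck^4d/\epsilon^2$. Suppose an algorithm sees only $SA$, for an oblivious $S$ with $m$ rows, and the exact entries of $X^{\mathrm T}X$ outside the block $A^{\mathrm T}A$. If it is $(k,\epsilon)$-accurate, then $m\ge ck^4d/\epsilon^2$.*

Part (b) covers any debiasing of $M_S^{-1}$ computed from these data. It also covers a fresh sketch at each order, with $m$ the total number of rows.

**Definition 4.** *An* $(m,p,q)$-algorithm *first sees $SX$, for an oblivious $S$ with $m$ rows. In each of $p-1$ further passes it chooses a matrix $V$, using everything seen so far, and receives $X^{\mathrm T}XV$. These matrices $V$ have at most $q$ columns in total.*

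Some limit on $q$ is needed, since $2d+2$ products reveal $X^{\mathrm T}X$.

**Theorem 5.** *Let $p\ge1$ and $m_*=d\,(1+k/p)^2\epsilon^{-2/p}$.*

*(a) There is a $(k,\epsilon)$-accurate $(m,p,q)$-algorithm with $m=O(m_*)$ and $q=(p-1)(k+1)$.*

*(b) There is $\gamma=\gamma(k,p,\epsilon)>0$ such that, if $d\ge1/\gamma$, $q\le\gamma d$ and $n\ge Cm_*$, every $(k,\epsilon)$-accurate $(m,p,q)$-algorithm has $m\ge cm_*$.*

The upper bounds use only the distortion of $S$. They therefore apply to fast subspace embeddings too, with the corresponding row counts.

## 3 AD for Regression

### 3.1 Notation

We write $[t^j]F$ for the $j$-th Taylor coefficient of $F$ at zero, $\|\cdot\|$ for the Euclidean or operator norm, and $e_1$ for the first coordinate vector. Hard instances with fewer than $n$ rows are padded with zero rows.

### 3.2 Size of the Taylor Coefficients

Bounding (1) term by term loses a factor exponential in $k$. We avoid this with an energy estimate of the kind used for difference schemes for damped wave equations.

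**Lemma 6.** *Let $\rho>0$ and suppose $\|\dot Ax\|\le\rho\|Ax\|$ for all $x$. Then for every $j\ge0$,*

$$\|A[t^j]A(t)^\dagger\|\le2\rho^j,\qquad \|[t^j]A(t)A(t)^\dagger\|\le4\rho^j,\qquad \|A[t^j]M(t)^{-1}A^{\mathrm T}\|\le(2j+1)\rho^j .$$

*Proof.* Rescale $t$ and replace $A(t)$ by $A(t)M^{-1/2}$, so that $\rho=1$ and $M=I$. Let $D=\dot A^{\mathrm T}\dot A\preceq I$. For a unit vector $x$ put $x_j=[t^j]M(t)^{-1}x$. Then $x_{-1}=0$, $x_0=x$, and $x_{j+1}+Gx_j+Dx_{j-1}=0$ for $j\ge0$. Define

$$\mathcal E_j=\|Ax_j+\dot Ax_{j-1}\|^2+\|Ax_{j-1}+\dot Ax_j\|^2 .$$

With $z=x_{j+1}-x_{j-1}$, expanding and using the recurrence gives

$$\mathcal E_{j+1}-\mathcal E_j=z^{\mathrm T}\big((I+D)(x_{j+1}+x_{j-1})+2Gx_j\big)=-z^{\mathrm T}(I-D)z\le0 .$$

Hence $\mathcal E_j\le\mathcal E_0\le2$. Since $[t^j]A(t)^{\dagger\mathrm T}x=Ax_j+\dot Ax_{j-1}$, the first bound follows. The second follows from the first by the product rule. The third follows from $\|x_j\|\le\|x_{j-1}\|+2$. □

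### 3.3 Hard Instances

Two of our three hard families are ridge regression problems.

**Lemma 7.** *Let $Z$ have $d$ columns, let $W=Z^{\mathrm T}Z$ and $\lambda>0$, and set*

$$A=\begin{pmatrix}\sqrt\lambda Z\\ I\end{pmatrix},\qquad b=\begin{pmatrix}0\\ e_1\end{pmatrix},\qquad \dot b=0 .$$

*Then $\|Ax\|\ge\|x\|$ for all $x$, and both of the following inputs are normalized.*

- *The* flat instance *has $\dot A=-A$ and $y_k=(I+\lambda W)^{-1}e_1$.*
- *The* oscillating instance *has $\dot A=\begin{pmatrix}\sqrt\lambda Z\\ -I\end{pmatrix}$ and $y_k=\phi_k(\lambda W)e_1$, where*

$$\phi_k(w)=\frac{\cos\big((2k+1)\arctan\sqrt w\big)}{\sqrt{1+w}} .$$

*Proof.* In both cases $\|\dot Ax\|=\|Ax\|\ge\|x\|$. In the flat instance $y(t)=y_0/(1-t)$. In the oscillating instance $y(t)=(1-t)\big((1+t)^2\lambda W+(1-t)^2I\big)^{-1}e_1$. For an eigenvalue $\sigma^2$ of $\lambda W$,

$$\frac{1-t}{(1+t)^2\sigma^2+(1-t)^2}=\operatorname{Re}\frac1{(1-i\sigma)-t(1+i\sigma)} .$$

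The coefficient of $t^k$ is $\operatorname{Re}\big[(1+i\sigma)^k/(1-i\sigma)^{k+1}\big]=\phi_k(\sigma^2)$. □

Theorems 2(b) and 3(b) reduce to estimating one column of a Gram matrix. The next lemma is a real-valued analogue of the matrix product bound of Clarkson and Woodruff (2009). We prove it by Assouad's method (see Tsybakov, 2009).

**Lemma 8.** *Let $0<\eta\le1/10$ and $\nu\ge Cd/\eta^2$. Suppose an algorithm sees $N$ oblivious linear functionals of $Z\in\mathbb R^{\nu\times d}$. Suppose that whenever $\|Z^{\mathrm T}Z-I\|\le2\eta$, it estimates $Z^{\mathrm T}Ze_1$ to within $\eta/8$ with probability at least $2/3$. Then $N\ge(d-1)^2/(400\eta^2)$.*

*Proof.* Let $a=\eta/\sqrt{d-1}$. Choose $\theta_1=0$ and independent uniform $\theta_2,\dots,\theta_d\in\{\pm a\}$, and put $\Sigma_\theta=I+\theta e_1^{\mathrm T}+e_1\theta^{\mathrm T}$. Draw the rows of $Z$ independently from $\mathcal N(0,\Sigma_\theta/\nu)$.

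With probability at least $0.99$ we have $\|Z^{\mathrm T}Z-\Sigma_\theta\|\le\eta/8$. So with probability at least $0.65$ the output is within $\eta/4$ of $e_1+\theta$. It then gets at most a $1/16$ fraction of the $d-1$ signs wrong. The expected fraction of wrong signs is therefore below $0.4$. Fix the algorithm's randomness so that this still holds.

Write the sketch as $\sum_jL_jZe_j$. We may assume that $L=[L_1,\dots,L_d]$ has orthonormal rows, so that $\|L_1\|\le1$ and $\sum_j\|L_j\|_F^2=N$. Given $\theta$, the sketch multiplied by $\sqrt\nu$ is a centered Gaussian with covariance $K\succeq0.9I$. Flipping $\theta_j$ changes $K$ to $K'=K+\Delta$, where

$$\Delta=\pm2a(L_jL_1^{\mathrm T}+L_1L_j^{\mathrm T}).$$

The symmetrized Kullback–Leibler divergence of the two laws is $\frac12\operatorname{tr}(K^{-1}\Delta K'^{-1}\Delta)\le\|\Delta\|_F^2$. By Pinsker's inequality their total variation distance is at most $\|\Delta\|_F\le4a\|L_j\|_F$.

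Thus sign $j$ is wrong with probability at least $\frac12(1-4a\|L_j\|_F)$. Averaging over $j$ and applying Cauchy–Schwarz gives $0.4\ge\frac12\big(1-4\eta\sqrt N/(d-1)\big)$, which is the claim. □

## 4 Forward Mode AD

### 4.1 Sketch and Differentiate

We analyze the method together with its refinement by the iterative Hessian sketch (Pilanci and Wainwright, 2016), run with a single $S$ on truncated power series:

$$y^{(1)}(t)=(SA(t))^\dagger Sb(t),\qquad y^{(l+1)}(t)=y^{(l)}(t)+M_S(t)^{-1}A(t)^{\mathrm T}\big(b(t)-A(t)y^{(l)}(t)\big).\tag{2}$$

Each coefficient of the residual in (2) has the form $Xv$ for a known $v$. A refinement therefore takes one pass with $k+1$ products.

**Lemma 9.** *If the input is normalized and $S$ has distortion $\eta\le1/2$ on the column span of $X$, then*

$$\|A(y^{(p)}_k-y_k)\|\le4\,(8\eta)^p\binom{k+p}{p}e^{2k\eta}.$$

*Proof.* Let $U$ be an orthonormal basis of the span. Replace $X$ by $U^{\mathrm T}X$ and $S$ by $T=(U^{\mathrm T}S^{\mathrm T}SU)^{1/2}$. This changes neither $X^{\mathrm T}X$ nor $X^{\mathrm T}S^{\mathrm T}SX$. Put

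$$H=T^2-I,\qquad F(t)=M_S(t)^{-1}A(t)^{\mathrm T},\qquad r(t)=b(t)-A(t)y(t).$$

Since $A(t)^{\mathrm T}r(t)=0$, the initial error is $F(t)Hr(t)$. Each refinement multiplies the error by $I-M_S(t)^{-1}M(t)=F(t)HA(t)$. Therefore

$$y^{(p)}(t)-y(t)=F(t)H\,\big(A(t)F(t)H\big)^{p-1}r(t).\tag{3}$$

Lemma 6 applies to $TA(t)$ with $\rho=\sqrt{(1+\eta)/(1-\eta)}\le e^{2\eta}$. We have $F(t)=(TA(t))^\dagger T^{-1}$ and $\|T^{-1}\|^2\le2$, so

$$\|A[t^j]F(t)\|\le4\rho^j,\qquad \|[t^j]A(t)F(t)\|\le8\rho^j .$$

Applied to $A(t)$ itself, Lemma 6 gives $\|[t^j]r(t)\|\le8$. The right side of (3) is a product of $p+1$ series and $p$ copies of $H$. Its $k$-th coefficient is a sum of $\binom{k+p}p$ terms, each of norm at most $4(8\eta)^p\rho^k$ after multiplication by $A$. □

*Proof of Theorems 2(a) and 5(a).* Take $\eta=\epsilon^{1/p}/(100(1+k/p))$, for which $O(m_*)$ Gaussian rows suffice. We have $\binom{k+p}p\le(e(1+k/p))^p$ and $2k\eta\le p/50$. The error is thus at most $4(0.08\,e^{1.02})^p\epsilon\le\epsilon$. Theorem 2(a) is the case $p=1$. □

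*Proof of Theorem 2(b).* Let $\eta=64\epsilon/k$, and let $Z$ satisfy $\|W-I\|\le2\eta$. Use the oscillating instance with $\lambda=1$. It is an affine function of $Z$, so its sketch can be computed from $N$ oblivious linear functionals of $Z$.

With $\alpha=(2k+1)\pi/4$ we have $|\cos\alpha|=|\sin\alpha|=1/\sqrt2$, and hence

$$|\phi_k'(1)|=\frac{|\cos\alpha+(2k+1)\sin\alpha|}{4\sqrt2}\ge\frac k4 .$$

Also $|\phi_k''|=O(k^2)$ on $[1/2,2]$. By the spectral theorem,

$$y_k=\phi_k(1)e_1+\phi_k'(1)(W-I)e_1+O(k^2\eta^2).$$

An accurate $\hat y$ thus determines $We_1$ to within $4\epsilon/k+O(k\eta^2)=\eta/16+O(\epsilon\eta)$. This is at most $\eta/8$ when $\epsilon_0$ is small, and Lemma 8 applies. □

### 4.2 Differentiate and Sketch

*Proof of Theorem 3(a).* Change variables so that $M=I$, and let $\Delta=M_S-I$ have norm at most $\eta$. The method computes the coefficients of $\tilde y(t)=(M(t)+\Delta)^{-1}A(t)^{\mathrm T}b(t)$. Hence

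$$\tilde y(t)-y(t)=-M(t)^{-1}\Delta\,\tilde y(t).$$

Let $E=\max_{j\le k}\|\tilde y_j-y_j\|$. Lemma 6 gives

$$E\le\sum_{j=0}^k(2j+1)\,\eta\,(4+E)=(k+1)^2\eta\,(4+E).$$

The choice $\eta=\epsilon/(5(k+1)^2)$ yields $E\le\epsilon$. □

Unlike $M_S(t)$, the matrix $M(t)+\Delta$ need not be the Gram matrix of any line of problems. A perturbation of size $\eta$ can split a double root of $\det M(t)$ by $\sqrt\eta$. The lower bound shows that no post-processing repairs this.

*Proof of Theorem 3(b).* Let $\eta=32\epsilon/(k+1)^2$, and let $Z\in\mathbb R^{n\times d}$ satisfy $\|Z^{\mathrm T}Z-I\|\le2\eta$. Put $A=Z/\sqrt{1-2\eta}$. Then $M=I+\Xi$ with $0\preceq\Xi\preceq5\eta I$.

Choose $R\in\mathbb R^{n\times d}$ with orthonormal columns orthogonal to the range of $A$, and set

$$Q=AM^{-1}+R(I-M^{-1})^{1/2},\qquad \dot A=-Q,\qquad b=Qe_1,\qquad \dot b=0 .$$

Then $Q^{\mathrm T}Q=A^{\mathrm T}Q=I$. The input is normalized, and every entry of $X^{\mathrm T}X$ outside $A^{\mathrm T}A$ is a constant that does not depend on $Z$. The algorithm therefore sees only $md$ oblivious linear functionals of $Z$.

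Here $y(t)=(1-t)\big((1-t)^2I+\Xi\big)^{-1}e_1$, so

$$y_k=\sum_{j\ge0}\binom{k+2j}{2j}(-\Xi)^je_1 .$$

Since $\binom{k+2j}{2j}\le(k+1)^{2j}$, the terms with $j\ge2$ have total norm at most $50\eta^2(k+1)^4$. The coefficient of $-\Xi e_1$ is $\binom{k+2}2\ge(k+1)^2/2$. So an accurate $\hat y$ determines $\Xi e_1$, and hence $Z^{\mathrm T}Ze_1$, to within

$$\frac{2\epsilon}{(k+1)^2}+100\eta^2(k+1)^2=\frac\eta{16}+3200\,\epsilon\eta\le\frac\eta8 .$$

Lemma 8 gives $md\ge ck^4d^2/\epsilon^2$. □

## 5 Forward Mode AD with Several Passes

We now prove Theorem 5(b). The algorithm may multiply by the sketched matrix as often as it likes, and may use the results to choose many queries in each pass. Limiting the degree of a Krylov space is therefore not enough.

### 5.1 A Binomial Law for Sketches and Passes

Fix $\eta>0$. Let $Z\in\mathbb R^{\nu\times d}$ have independent $\mathcal N(0,1/\nu)$ entries, where $\nu=2\lceil d/(2\eta^2)\rceil$, and let $W=Z^{\mathrm T}Z$. We use the following standard facts as $d\to\infty$ (Bai and Silverstein, 2010; Vershynin, 2018).

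- The norm $\|W\|$ has bounded moments of every order and tends to $(1+\eta)^2$ in probability.
- The expected spectral moments of $W$ converge to those of the Marchenko–Pastur law $\mu$ with ratio $\eta^2$.
- For $\eta\le1/2$, the density of $\mu$ is $\sqrt{4\eta^2-(w-1-\eta^2)^2}/(2\pi\eta^2w)$. In particular it is at least $1/(6\eta)$ on $[1,1+\eta]$.

The orthonormal polynomials of $\mu$ are given by $\pi_{-1}=0$, $\pi_0=1$ and the classical recurrence

$$w\pi_s=\eta\pi_{s+1}+\alpha_s\pi_s+\eta\pi_{s-1},\qquad \alpha_0=1,\quad \alpha_s=1+\eta^2\ \ (s\ge1).\tag{4}$$

Call an algorithm *limited* if it sees $SZ$ for an oblivious $S$ with at most $\nu/2$ rows, and then makes $o(d)$ products with $W$ in $p-1$ adaptive rounds. Let $B_s$ be the number of heads in $s$ fair coin tosses. We write $o_P(1)$ for a term that tends to zero in probability.

**Lemma 10.** *Fix $\eta$, $p$ and a polynomial $f=\sum_{s\le D}f_s\pi_s$. If a limited algorithm outputs a unit vector $v$, then*

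$$\langle v,f(W)e_1\rangle^2\le\sum_sf_s^2\,\Pr(B_s<p)+o_P(1).$$

For intuition, split $W$ into a sketched half and an unseen half. Then $\pi_s(W)e_1$ behaves like a sum of $2^s$ orthogonal words in the two halves, and each occurrence of the unseen half costs one pass.

*Proof.* By rotation invariance, and by revealing extra rows, we may assume that the algorithm first sees the top $\nu/2$ rows of $Z$. Write $W=W_1+W_2$ for the contributions of the top and bottom halves. For every polynomial $g$,

$$e_1^{\mathrm T}g(W)e_1\to\int g\,d\mu,\qquad \frac1\nu\operatorname{tr}\big(W_2\,g(W)\big)\to\frac{\eta^2}2\int xg(x)\,d\mu(x)\qquad\text{in }L^2.\tag{5}$$

The means converge by symmetry among the coordinates and between the two halves. The variances are $O(1/\nu)$ by the Gaussian Poincaré inequality.

Let $\mathcal F_l$ be the algorithm's information after $l$ rounds, including its own randomness. Let $V_l$ be the span of its queries so far and $\Pi_l$ the orthogonal projection onto $V_l$. Thus $V_0=\{0\}$, and $V_l$ is $\mathcal F_{l-1}$-measurable for $l\ge1$. Put

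$$\psi_s=\pi_s(W)e_1,\qquad u^l_s=\mathbb E[\psi_s\mid\mathcal F_l],\qquad u_s^{-1}=0 .$$

We enlarge the algorithm, one round at a time, so that round $l$ also queries $u^{l-1}_0,\dots,u^{l-1}_{2D}$. All the notation refers to the enlarged algorithm, which can still compute the original output. We pad the queries so that $q_l=\dim V_l=o(d)$ is deterministic. Finally, let $V_p$ be the span of $v$ and $u^{p-1}_0,\dots,u^{p-1}_{2D}$.

Below, $\approx$ means that the difference tends to zero in probability, in norm. All the vectors involved are bounded in probability.

*Step 1: the conditional law.* Given $\mathcal F_l$, we have

$$W=K+\Gamma^{\mathrm T}\Gamma .\tag{6}$$

Here $K\succeq0$ is $\mathcal F_l$-measurable, and $\Gamma$ has $\nu/2-q_l$ independent $\mathcal N(0,P/\nu)$ rows, where $P=I-\Pi_l$. Moreover $W_2-\Gamma^{\mathrm T}\Gamma$ is positive semidefinite of rank at most $q_l$.

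This is the conditioning argument of Braverman et al. (2020), by induction on the queries. Let $x$ be a unit query orthogonal to the earlier ones. Rotate the rows of $\Gamma$, using only $\Gamma x$, so that $\Gamma x$ becomes a positive multiple of the first coordinate vector. The answer $\Gamma^{\mathrm T}\Gamma x$ and the first row of the rotated matrix determine each other. The other rows are independent of that row, and are independent Gaussians with covariance $(P-xx^{\mathrm T})/\nu$. Move the contribution of the first row into $K$.

*Step 2: only the conditional means are useful queries.* Let $a$ be an $\mathcal F_l$-measurable unit vector. As a function of $\Gamma$, the quantity $a^{\mathrm T}\psi_s$ has a gradient of norm $O((1+\|W\|)^s)$. The Poincaré inequality, applied conditionally, gives $\mathbb E\langle a,\psi_s-u^l_s\rangle^2=O(1/\nu)$.

Sum this over an orthonormal basis of $V_{l+1}$, a space of dimension $o(d)$ that contains $u_s^l$. Shifting the index, we get

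$$\Pi_l\psi_s-u^{l-1}_s\to0\quad\text{in }L^2\qquad(0\le l\le p,\ \ s\le2D).\tag{7}$$

For $l\le p-1$, conditioning (7) on $\mathcal F_l$ gives $\Pi_lu^l_s\approx u^{l-1}_s$. With $C_l(s,r)=\langle u^l_s,u^l_r\rangle$, it follows that

$$\langle Pu^l_s,u^l_r\rangle\approx C_l(s,r)-C_{l-1}(s,r).\tag{8}$$

*Step 3: integration by parts.* Gaussian integration by parts in the leftmost factor $\Gamma^{\mathrm T}$ shows that $\Gamma^{\mathrm T}\Gamma W^je_1$ has the same conditional mean as

$$\frac{\nu/2-q_l}{\nu}PW^je_1+\frac1\nu\sum_{i=0}^{j-1}\Big(\operatorname{tr}(\Gamma^{\mathrm T}\Gamma W^i)\,P+PW^i\Gamma^{\mathrm T}\Gamma\Big)W^{j-1-i}e_1 .$$

The last terms in the sum contribute $O(1/\nu)$ in $L^2$. In the traces we may replace $\Gamma^{\mathrm T}\Gamma$ by $W_2$, at a cost of $O(q_l/\nu)$, and then use (5). Hence, for every polynomial $g$ and up to an error that vanishes in $L^1$,

$$\mathbb E[\Gamma^{\mathrm T}\Gamma g(W)e_1\mid\mathcal F_l]=\tfrac12P\,\mathbb E[(\mathcal Lg)(W)e_1\mid\mathcal F_l],$$

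where

$$(\mathcal Lg)(w)=g(w)+\eta^2\int x\,\frac{g(w)-g(x)}{w-x}\,d\mu(x).$$

This operator satisfies $\mathcal L(wg)=w\,\mathcal Lg+\eta^2\int xg\,d\mu$. Also $\int x\pi_s\,d\mu$ equals $1$ for $s=0$, $\eta$ for $s=1$, and $0$ for $s\ge2$. Induction using (4) then gives $\mathcal L\pi_s=\pi_s+\eta\pi_{s-1}$.

Now take the conditional mean of $W\psi_s$ in two ways, using (4) and using (6). This yields

$$Ku^l_s\approx\eta u^l_{s+1}+\alpha_su^l_s+\eta u^l_{s-1}-\tfrac12P\big(u^l_s+\eta u^l_{s-1}\big).\tag{9}$$

*Step 4: symmetry of $K$.* Let $\bar C_l=(C_l+C_{l-1})/2$, and let $s,r\ge0$ with $s+r<2D$. By (8) and (9),

$$\langle Ku^l_s,u^l_r\rangle\approx\eta\,C_l(s+1,r)+\eta\,\bar C_l(s-1,r)+\bar C_l(s,r)+(\alpha_s-1)\,C_l(s,r).\tag{10}$$

Since $u_0^l=e_1$, (5) gives $C_l(s,0)\approx0$ for $s\ge1$. As $\alpha_s\ne\alpha_r$ only when exactly one index is zero, we always have $(\alpha_s-\alpha_r)C_l(s,r)\approx0$.

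The left side of (10) is symmetric in $s$ and $r$. Exchange them and subtract. With $J(s,r)=C_l(s,r)-\bar C_l(s-1,r-1)$, the result is

$$J(s+1,r)\approx J(s,r+1).$$

Thus $J(s,r)\approx J(s+r,0)=C_l(s+r,0)\approx0$ whenever $0<s+r\le2D$. In other words,

$$C_l(s,r)\approx\tfrac12C_l(s-1,r-1)+\tfrac12C_{l-1}(s-1,r-1).$$

The boundary values are $C_l(0,0)=1$ for $l\ge0$, and $C_l(s,r)=0$ if any of $l,s,r$ equals $-1$. This is Pascal's recurrence, so for $s,r\le D$,

$$C_l(s,r)\approx\mathbf 1_{s=r}\Pr(B_s\le l).$$

Finally, $v\in V_p$, so (7) gives

$$\langle v,f(W)e_1\rangle^2\le\|\Pi_pf(W)e_1\|^2\approx\Big\|\sum_sf_su_s^{p-1}\Big\|^2\approx\sum_sf_s^2\Pr(B_s<p).\qquad\square$$

**Lemma 11.** *Let $\hat y$ be the output of a limited algorithm, and let $\phi$ be a fixed continuous function on $[0,\infty)$.*

*(i) For every fixed integer $D\ge p$,*

$$\|\hat y-\phi(W)e_1\|^2\ge\Pr(B_D\ge p)\min_{\deg g<D}\int(\phi-g)^2d\mu-o_P(1).$$

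*(ii) Let $\eta\le1/2$, $\lambda\in[1,4/3]$ and $h=\eta/(p+1)$. Let $a_i$ be the mean of $\phi$ on the cell $[\lambda+ih,\lambda+(i+1)h]$, and let $\Delta^pa_0=\sum_{i=0}^p(-1)^{p-i}\binom pia_i$. Then*

$$\|\hat y-\phi(\lambda W)e_1\|\ge12^{-p}|\Delta^pa_0|-o_P(1).$$

*Proof.* (i) First let $\phi=\sum f_s\pi_s$ be a polynomial, and let $v$ be a unit vector whose span contains $\hat y$. By (5) and Lemma 10,

$$\|\hat y-\phi(W)e_1\|^2\ge\|\phi(W)e_1\|^2-\langle v,\phi(W)e_1\rangle^2\ge\sum_sf_s^2\Pr(B_s\ge p)-o_P(1).$$

Keep the terms with $s\ge D$, and note that $\Pr(B_s\ge p)$ is nondecreasing in $s$. For continuous $\phi$, approximate it uniformly by polynomials on $[0,(1+\eta)^2+1]$. This interval contains the spectrum of $W$ with probability tending to one.

(ii) The cell means of a polynomial $g$ of degree less than $p$ form a polynomial in $i$ of degree less than $p$, which $\Delta^p$ annihilates. So on one of the $p+1$ cells, the mean of $\phi-g$ is at least $2^{-p}|\Delta^pa_0|$ in absolute value.

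The preimage of this cell under $w\mapsto\lambda w$ lies in $[1,1+\eta]$, where $\mu$ has density at least $1/(6\eta)$. By Cauchy–Schwarz,

$$\int\big(\phi(\lambda w)-g(\lambda w)\big)^2d\mu(w)\ge\frac{4^{-p}|\Delta^pa_0|^2}{8(p+1)} .$$

Apply (i) with $D=p$, using $\Pr(B_p\ge p)=2^{-p}$ and $8(p+1)\le16^p$. □

### 5.2 Proof of Theorem 5(b)

Fix $k,p$ and $\epsilon\le\epsilon_0\le1/200$. We will choose

$$\eta=\Theta\big(\epsilon^{1/p}/(1+k/p)\big),$$

with absolute constants, together with an instance from Lemma 7 on which every limited algorithm fails with probability tending to one.

This suffices. The instance has $\nu+d\le Cm_*$ rows. Its sketch $SX$ is determined by an $m$-row oblivious sketch of $Z$, and each product with $X^{\mathrm T}X$ takes one product with $W$. Choose $c$ so that $cm_*\le d/(2\eta^2)$. If no $\gamma$ worked, there would be a sequence of accurate algorithms with $d\to\infty$, $q=o(d)$ and $m\le\nu/2$. These would be limited, a contradiction.

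Let $c_0=10^{-5}$. There are four cases.

**Case 1: $p>k/440$ and $\epsilon^{1/p}\ge c_0$.** Take $\eta^2=3/2$ and the flat instance, with $\lambda$ chosen below. The kernel of $Z$ is a uniformly random subspace of dimension $d/3+O(1)$, so $\langle y_k,e_1\rangle\ge1/3-o_P(1)$. Also $\|Ay_k\|\le1$. Outside an event of vanishing probability, a successful output therefore satisfies

$$\|\hat y\|\le2,\qquad \|Z\hat y\|\le2/\sqrt\lambda,\qquad \langle\hat y,e_1\rangle\ge1/4 .$$

By (4), $\pi_s(0)=(-1/\eta)^s$. Write $\pi_s(w)=\pi_s(0)+wg(w)$. Since $\|Z\|$ is bounded with probability tending to one,

$$|\langle\hat y,\pi_s(W)e_1\rangle|\ge\tfrac14(2/3)^{s/2}-O_s(\lambda^{-1/2}).$$

Lemma 10 bounds the left side by $2\big((s+1)^p2^{-s}\big)^{1/2}+o_P(1)$. These bounds are incompatible once $s$, and then $\lambda$, are fixed large enough.

**Case 2: $p>k/440$ and $\epsilon^{1/p}<c_0$.** Take $\eta=\epsilon^{1/p}/(2c_0)\le1/2$ and the flat instance with $\lambda=1$, so that $\phi(w)=1/(1+w)$. On $[1,3/2]$, the derivative $\phi^{(p)}$ has constant sign and size at least $p!/3^{p+1}$. Hence

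$$|\Delta^pa_0|\ge h^pp!/3^{p+1}\ge\tfrac13\big(\eta/(6e)\big)^p .$$

By Lemma 11(ii) the error is at least $(\eta/600)^p-o_P(1)$, and $(\eta/600)^p>\epsilon$.

The remaining cases use the oscillation of $\phi_k$. Its phase $\vartheta(w)=(2k+1)\arctan\sqrt w$ satisfies $k/7\le\vartheta'\le k$ on $[1,3/2]$. Call a maximal interval on which $|\cos\vartheta|\ge1/2$ a *crest*. Crests inside $[1,3/2]$ have length at least $1/k$. On them $|\phi_k|\ge1/4$, and the sign of $\phi_k$ alternates from one to the next. For $\ell\le1/2$, the interval $[1,1+\ell]$ contains at least $k\ell/22-2$ crests.

**Case 3: $p\le k/440$ and $\epsilon^{1/p}\ge c_0$.** Take $\eta=220p/k\le1/2$ and the oscillating instance with $\lambda=1$. The interval $[1,1+\eta]$ contains $8p$ consecutive crests. Group them into $4p$ adjacent pairs.

A polynomial $g$ of degree less than $2p$ does not change sign across at least $2p$ of these pairs. In each such pair, $|\phi_k-g|\ge1/4$ on one of the two crests. Therefore

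$$\int(\phi_k-g)^2d\mu\ge2p\cdot\frac1k\cdot\frac1{6\eta}\cdot\frac1{16}=\frac1{10560}.$$

Apply Lemma 11(i) with $D=2p$, for which $\Pr(B_D\ge p)\ge1/2$. The error is at least $1/146-o_P(1)$, and $1/146>\epsilon$.

**Case 4: $p\le k/440$ and $\epsilon^{1/p}<c_0$.** Take $\eta=(p/k)\,\epsilon^{1/p}/(2c_0)$, so that $h=\eta/(p+1)\le1/(2k)$. Let $a_i$ be the mean of $\phi_k$ on $[1+ih,1+(i+1)h]$.

The interval $[1,1+88p/k]$ contains $p+1$ consecutive crests, and each contains a whole cell. So there are integers

$$0\le i_0<\dots<i_p\le R:=88p/(kh)$$

at which $a_i$ alternates in sign and has size at least $1/4$. All terms of the divided difference

$$a[i_0,\dots,i_p]=\sum_j\frac{a_{i_j}}{\prod_{j'\ne j}(i_j-i_{j'})}$$

have the same sign, so its size is at least $R^{-p}/4$.

If $z$ is an integer between $i_0$ and $i_p$ that is not a node, then

$$(i_p-i_0)\,a[i_0,\dots,i_p]=(i_p-z)\,a[i_1,\dots,i_p,z]+(z-i_0)\,a[i_0,\dots,i_{p-1},z].$$

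Both node sets on the right span shorter intervals. Repeating this standard identity writes $a[i_0,\dots,i_p]$ as a convex combination of divided differences on consecutive integers, which equal $\Delta^pa_i/p!$. Hence some $i\in[0,R]$ satisfies

$$|\Delta^pa_i|\ge\frac{p!}{4R^p}\ge\frac14\Big(\frac{kh}{240}\Big)^p .$$

Use the oscillating instance with $\lambda=1+ih\le6/5$. By Lemma 11(ii) and $h\ge\eta/(2p)$, the error is at least

$$\Big(\frac{k\eta}{23040\,p}\Big)^p-o_P(1)\ge2^p\epsilon-o_P(1).$$

This completes the proof. □

## 6 Reverse Mode AD

For a fixed output sensitivity $\bar y$, the sensitivity of $b$ along the line is $\bar b(t)=A(t)M(t)^{-1}\bar y$. Its coefficients $\bar b_k$ arise when forward mode is applied over reverse mode. Since $\bar b_k\in\mathbb R^n$, we ask for a compact representation that one more pass can expand.

**Corollary 12.** *Let the input be normalized and let $\|A^{\dagger\mathrm T}\bar y\|\le1$. Both parts of Theorem 5 hold, under the same conditions, for the task of returning $x,x'\in\mathbb R^d$ with $\|Ax+\dot Ax'-\bar b_k\|\le\epsilon$.*

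*Proof.* For the upper bound, start from $z^{(0)}=0$ and iterate

$$z^{(l+1)}(t)=z^{(l)}(t)+M_S(t)^{-1}\big(\bar y-M(t)z^{(l)}(t)\big).$$

The first step needs only the sketch. Return $x=z^{(p)}_k$ and $x'=z^{(p)}_{k-1}$. In the notation of Lemma 9,

$$A(t)z^{(p)}(t)-\bar b(t)=-\big(A(t)F(t)H\big)^p\,\bar b(t).$$

Lemma 6 gives $\|\bar b_j\|\le2$, so the bound of Lemma 9 holds again.

For the lower bound, take $\bar y=e_1=A^{\mathrm T}b$ and $\hat y=x-x'$. In the flat instance, $\bar b_k=Ay_k$ and $Ax+\dot Ax'=A\hat y$, so Cases 1 and 2 apply. In the oscillating instance, the last $d$ coordinates of these two vectors are $y_k$ and $\hat y$. Thus $\|\hat y-y_k\|\le\epsilon$, which is what Cases 3 and 4 rule out. □

## 7 Related Work

The closest work is that of Liao et al. (2020), which gives upper bounds at first order. We know of no earlier bounds on sketch size as a function of the order of the derivative. First-order perturbation theory for the pseudoinverse is classical (Wedin, 1973). We use Lemma 6 only as a tool and have not optimized its constants.

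For the solution itself, sketch-and-solve goes back to Sarlós (2006). Lower bounds are known for streaming regression and matrix products (Clarkson and Woodruff, 2009), for subspace embeddings (Nelson and Nguyen, 2014), and for sketched estimators (Pilanci and Wainwright, 2016; Epperly and Webber, 2026). Lacotte and Pilanci (2020) use orthogonal polynomials of the Marchenko–Pastur law to find the best method in a class of sketch-preconditioned iterations. Their rate corresponds to the factor $\epsilon^{-2/p}$ in Theorem 5. That theorem adds the dependence on $k$ and covers arbitrary adaptive use of the products. The factor $\binom{k+p}p$ in Lemma 9 resembles the convergence bound for the parareal method (Gander and Vandewalle, 2007), with Taylor order in the role of time.

Lower bounds for adaptive matrix-vector products without an initial sketch appear in Braverman et al. (2020), Chewi et al. (2023) and Dereziński et al. (2026). Step 1 of Lemma 10 comes from the first of these. Step 2 is close in spirit to the optimality of Bayesian message passing among first-order methods (Celentano et al., 2020). Lemma 10 additionally lets the algorithm see half of the rows outright and make $o(d)$ products per pass.

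## 8 Discussion and Future Work

In forward mode, differentiating the sketched program is optimal among oblivious linear sketches at every order, up to a constant factor. Sketching only $A^{\mathrm T}A$ looks more cautious, but costs a further factor of $k^2$ in the worst case. An AD system should therefore apply one sketch to all of $M(t)$ and use exact products for residual correction, as in (2). In the model of Definition 4, and for large $d$, this gives the best possible exchange between rows and passes.

The threshold $\gamma$ in Theorem 5(b) is not explicit, and a quantitative version would be useful. Our lower bounds do not cover sketches chosen from the data, such as leverage score sampling. We have also left open the higher derivatives of the sensitivity $\bar A$, curved input paths, and the effect of rounding errors.
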